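# Sparsely conjoining large, balanced societies always promotes cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract. Groups that inhibit cooperation often promote it once they are connected. We ask when this is guaranteed by their sizes alone, whatever their internal structure. We consider the donation game under weak selection and death-birth updating on large unweighted networks, where the number of inter-group links is negligible compared with the square root of the total number of links. We find an explicit function Φ of the groups' shares of links. If Φ > 2, every such network has a finite, positive critical benefit-to-cost ratio. If Φ < 2, there are networks with these shares that promote spite, even though each group alone strongly promotes cooperation. In this regime, any fixed modularity above 1/2 is sufficient, and 1/2 cannot be lowered. For two large societies joined by a chain of L ≥ 2 brokers, the guarantee holds when the limiting ratio of their link counts is below L + √(L² − 1), and cliques show that this value is sharp.**

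## 1. Introduction

Whether cooperation can spread depends on who interacts with whom [1,2]. Fotouhi, Momeni, Allen and Nowak [3] found that groups which inhibit cooperation in isolation often support it once a few ties connect them. They showed this exactly for several symmetric families, and numerically for random and empirical networks.

Here we ask when this outcome is *guaranteed*. Someone who connects several societies may know how large they are, but rarely knows who is linked to whom inside them. Which sizes ensure that conjoining works?

The closest earlier results assume a particular internal structure. Ref. [4] treats stochastic block models with equally probable groups, in a mean-field approximation. Ref. [5] treats weakly coupled vertex-transitive islands in which all nodes have the same total link weight. We allow arbitrary societies and determine the exact asymptotic worst case. We first consider any number of societies with any sparse interconnection. We then turn to two societies with a prescribed network of brokers, and finally to societies that already promote cooperation.

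We use the model of Refs. [2,3]. The population is a connected, unweighted graph without self-loops, on at least three nodes. Cooperators pay a cost $c$ to give a benefit $b$, and payoffs are averaged over neighbors. At each step a random individual copies a neighbor, chosen with probability proportional to $1+\delta\times\text{payoff}$. The weak-selection limit $\delta\to0$ is taken before any limit of large size. The critical benefit-to-cost ratio is then

$$b^*=\frac{N_e-2}{S-2},\tag{1}$$

where $N_e>2$ and $S$ are weighted sums of remeeting times of random walks (see Methods). If $S>2$, the network *promotes cooperation*: selection favors cooperators when $b/c>b^*$. If $S<2$, then $b^*$ is negative and the network *promotes spite*. The task is therefore to find how small $S$ can be.

## 2. Societies of arbitrary structure

Let the nodes be divided into $q\ge2$ societies, with $K$ links running between different societies. Let $W$ be the sum of all degrees. The *share* of a society is its degree sum divided by $W$. We order the shares as $w_1\ge\dots\ge w_q>0$. We call a sequence of networks *sparsely conjoined* if $K=o(\sqrt W)$. For a fixed number of cliques of size $n$, this allows $o(n)$ links between them.

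Write $A_i=w_1+\dots+w_i$ and define

$$\Phi(w)=1+4\sum_{l=2}^{q}\frac{w_lA_{l-1}}{A_l}\prod_{j=2}^{l-1}\Big(1+\frac{w_j}{A_j}\Big).\tag{2}$$

**Theorem 1.**

*(a) For every network and every division into societies,*

$$S\ge\Big[1-10\,(K^2S/W)^{1/6}\Big]\,\Phi(w).$$

*In particular, $\liminf S\ge\Phi(w)$ for sparsely conjoined networks whose shares tend to $w$.*

*(b) For every fixed $w$, there are sparsely conjoined cliques whose shares tend to $w$ and for which $S\to\Phi(w)$.*

Thus, for large sparsely conjoined societies, success is guaranteed if $\Phi>2$ and is not guaranteed if $\Phi<2$. The extremal network is a star of cliques. The largest clique is at the center, and successively smaller cliques are attached to it by successively fewer links.

With $H=\sum_iw_i^2$, we show in Section S2 that

$$1+\frac{2(1-H)}{w_1+w_2}\le\Phi\le1+\frac{2(1-H)}{w_1}.\tag{3}$$

The left side is exact when $w_2=\dots=w_q$. This gives the following limits on how dominant the largest society may be.

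| The other societies | Condition for $\Phi>2$ |
|---|---|
| Arbitrary | $w_1<1/2$ suffices |
| Two, with equal shares | $w_1<(3+\sqrt{33})/12\approx0.729$ |
| Many, in the limit of vanishing shares | $w_1<(\sqrt{17}-1)/4\approx0.781$ |

Above the last value, no division of the remainder gives a guarantee.

Theorem 1 also bears on the numerical finding of Ref. [3] that modularity helps cooperation. The modularity [7] of the division is $Q=1-H-2K/W$, so (3) gives $\Phi\ge1+2Q$. Hence *sparsely conjoined networks whose modularity stays above a constant greater than $1/2$ eventually promote cooperation*. By part (b), two cliques of slightly unequal shares can promote spite with modularity arbitrarily close to $1/2$.

The required benefit can be bounded as well. Every network satisfies $N_e^2\le3WS$ (Lemma 1). For sparsely conjoined networks with limiting shares satisfying $\Phi>2$, it follows that

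$$b^*\le(1+o(1))\,\frac{\sqrt{3\Phi W}}{\Phi-2}.$$

For a fixed number $q\ge3$ of equal shares, $\Phi=q$. If each society has at most $n$ members, all degrees are at most $n+K$, so $N_e\le(n+K)S$. Therefore $b^*\le(1+o(1))\,nq/(q-2)$. This is the value found in Ref. [3] for stars and rings of cliques. It is thus the worst case over all sparsely conjoined societies of these sizes.

## 3. Brokers

For two societies, $\Phi=1+4w_1w_2\le2$, so the manner of connection becomes decisive. Let each society be connected and have one gate node. A *broker network* is a connected graph on the two gates and $L\ge0$ additional nodes, the brokers. There are no other links between the societies or to the brokers.

**Theorem 2.** *Every fixed broker network has a constant $\Lambda\ge1$, given by Eq. (14), with the following property. If it joins two societies with $W\to\infty$ and shares tending to $w_1,w_2>0$, then*

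$$\liminf S\ge1+2(\Lambda+1)\,w_1w_2 .$$

*If both societies are cliques, $S$ converges to the right side. A direct link has $\Lambda=1$, and a chain of $L\ge1$ brokers has $\Lambda=L$.*

Cliques therefore minimize $S$ asymptotically for every broker network. The bound exceeds 2 exactly when

$$\frac{w_1}{w_2}<\Lambda+\sqrt{\Lambda^2-1}.$$

For example, a chain of two brokers works for any two large societies, with any choice of gates, if their link counts differ by a limiting factor below $2+\sqrt3\approx3.73$. Beyond that factor it fails for cliques.

With a direct link or a single broker, two large cliques promote spite at every fixed size ratio other than 1. The two equal cliques with which Ref. [3] opens lie exactly on the boundary.

For two cliques of size $n$ we have $N_e\sim2n$, so $b^*\sim4n/(\Lambda-1)$ when $\Lambda>1$. For fixed $L\ge2$, this proves the formula $4n/(L-1)$ for chains, which Ref. [3] extracted numerically when $L>2$.

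## 4. Conjoining super-promoters

One might hope that balance is unnecessary if the societies already favor cooperation. Ref. [3] reports finding no pair of promoters whose conjunction inhibits cooperation. It calls a network a *super-promoter* when $b^*$ is positive and below the average degree. Even super-promoters can realize the worst case.

**Theorem 3.** *Fix $w$ with $\Phi(w)<2$. There are sequences of societies, each having $b^*\to2$ and diverging average degree in isolation, that can be conjoined so that the shares tend to $w$ and $S\to\Phi(w)$. The number of connecting links is at most a fixed power of $\log W$.*

In particular, at every fixed unequal ratio of link counts, two super-promoters can be conjoined into a promoter of spite.

Each society in the construction consists of a large clique and a small clique joined by a long chain. The two cliques can hold different strategies for a long time, and selection acts on the boundary between the strategies as it moves along the chain. The new links short-circuit the chain and remove this effect.

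## 5. Discussion

For large, sparsely conjoined societies, the guarantee depends on how evenly the links are shared. With enough balance, the internal structure cannot prevent the promotion of cooperation. Without it, even a critical ratio near 2 in every society offers no protection.

Our results have several limits. They do not decide the boundary case $\Phi=2$. The constants in Theorem 1(a) are not optimized, so the finite bound is informative only for very large networks. Theorem 3 uses a slowly growing number of links rather than a single one. We also do not know whether modularity above $1/2$ suffices without the condition $K=o(\sqrt W)$.

## 6. Methods

Let $k_x$ be the degree of node $x$ and let $\pi_x=k_x/W$. The random walk has $P(x,y)=1/k_x$ for neighbors $x\sim y$. Its two-step return probability is

$$p_x=P^2(x,x)=\frac1{k_x}\sum_{y\sim x}\frac1{k_y}.$$

Start two walkers at $x$ and $y$, and at each step move one of them, chosen at random. Let $\tau_{xy}=\tau(x,y)$ be their expected meeting time, with $\tau_{xx}=0$. The remeeting time is $\tau_x=1+\sum_yP(x,y)\tau_{xy}$. For all $x,y$,

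$$\tau_{xy}+\mathbf 1_{x=y}\,\tau_x=1+\tfrac12\sum_zP(x,z)\tau_{zy}+\tfrac12\sum_zP(y,z)\tau_{xz}.\tag{4}$$

Define

$$N_e=\sum_x\pi_x\tau_x,\qquad S=\sum_x\pi_x\tau_xp_x .$$

Allen et al. [2] proved that weak selection favors cooperation over defection if $b(S-2)>c(N_e-2)$, and favors defection if the inequality is reversed. This gives (1). The quantity $N_e$ is the effective population size of Ref. [6].

We also use standard facts about electrical networks, and the following result [8, Proposition 14.5]. For two independent copies of a reversible continuous-time chain, the largest expected meeting time is at most the largest expected hitting time. Our $\tau_{xy}$ is twice the expected meeting time of two rate-one walks, so the commute-time identity gives

$$M:=\max_{x,y}\tau_{xy}\le2W\times\text{diameter}.\tag{5}$$

# Supplementary Information

## S1. Identities for meeting times

Put $\mu_x=\pi_x^2\tau_x$, and write $\pi(f)$ and $\mu(f)$ for the corresponding weighted sums. Let $X_0,X_1,\dots$ be a stationary random walk. The times $\tau_{xy}$ satisfy the triangle inequality, as one sees by running three coalescing walks in continuous time.

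Multiply (4) by $\pi_x\pi_y\varphi(x)\varphi(y)$ and sum. By reversibility, every function $\varphi$ satisfies

$$\mu(\varphi^2)=\pi(\varphi)^2+\sum_{x,y}\pi_x\pi_y\,(P\varphi-\varphi)(x)\,\varphi(y)\,\tau_{xy}.\tag{6}$$

Taking $\varphi=1$ recovers the identity $\sum_x\mu_x=1$ of Ref. [2]. For a set $B$, let $\partial B$ be the links $(u,z)$ with $u\in B$ and $z\notin B$. Taking $\varphi=\mathbf 1_B$ gives

$$\mu(B)=\pi(B)^2+\frac1W\sum_{(u,z)\in\partial B}\ \sum_{y\in B}\pi_y(\tau_{zy}-\tau_{uy}).\tag{7}$$

Multiplying (4) instead by $\pi_xP^n(x,y)$ gives another identity of Ref. [2]:

$$\mathbb E\,\tau(X_0,X_{n+1})-\mathbb E\,\tau(X_0,X_n)=\sum_x\pi_x\tau_xP^n(x,x)-1 .$$

Averaging over $0\le n<t$ yields

$$1+\frac1t\,\mathbb E\,\tau(X_0,X_t)=\sum_x\pi_x\tau_x\bar p_x,\qquad \bar p_x:=\frac1t\sum_{n<t}P^n(x,x)\le p_x+\frac1t .\tag{8}$$

The last inequality holds because $P(x,x)=0$ and, by the spectral theorem, $P^n(x,x)\le P^2(x,x)$ for $n\ge2$.

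**Lemma 1.** *We have $\tau_x\le3\tau_{xz}$ for all $z\ne x$, and $N_e^2\le3WS$.*

*Proof.* By (4) and the triangle inequality,

$$\tau_{xz}\ge1+\tfrac12\sum_yP(x,y)(\tau_{xy}-\tau_{xz})=\tfrac12(1+\tau_x-\tau_{xz}).$$

This proves the first claim. Hence $d_z:=\sum_xP(z,x)\tau_x\le3\tau_z$. Also $\sum_zd_z=WS$ and $\sum_z\pi_zd_z=N_e$. By Cauchy–Schwarz,

$$N_e^2\le\Big(\sum_zd_z\Big)\Big(\sum_z\pi_z^2d_z\Big)\le3WS.\qquad\square$$

## S2. The function Φ

For $l\ge2$ let $Y_l=A_l^{-1}\prod_{j=2}^{l-1}(1+w_j/A_j)$, so that

$$\Phi=1+4\sum_{l\ge2}w_lA_{l-1}Y_l .$$

Put $\eta_2=Y_2$ and $\eta_l=Y_l-Y_{l-1}$ for $l\ge3$. Since $A_lY_l=(A_{l-1}+w_{l-1})Y_{l-1}$, we have

$$A_l\eta_l=(w_{l-1}-w_l)Y_{l-1}\ge0\qquad(l\ge3).$$

It follows that $\sum_{i=2}^l\eta_i(A_{i-1}+w_l)=1$ for every $l\ge2$. Indeed, this holds for $l=2$, and passing from $l-1$ to $l$ changes the sum by $A_l\eta_l+(w_l-w_{l-1})Y_{l-1}=0$.

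Given any numbers $T_2,\dots,T_q$, define

$$\Delta_i=\sum_{l\ge i}\big[(A_{i-1}+w_l)T_l-2w_lA_{l-1}\big],\qquad 2\le i\le q .$$

Exchanging the order of summation gives

$$1+2\sum_{l\ge2}T_l=\Phi+2\sum_{i\ge2}\eta_i\Delta_i .\tag{9}$$

We will also use the telescoping identity

$$\sum_{l\ge i}2w_lA_{l-1}=1-A_{i-1}^2-\sum_{l\ge i}w_l^2 .\tag{10}$$

The sequence $Y_l$ is nondecreasing, and it is constant if $w_2=\dots=w_q$. Since $1+w_j/A_j\le A_j/A_{j-1}$, it lies between $1/(w_1+w_2)$ and $1/w_1$. Together with (10) for $i=2$, this proves (3). Finally, $H\le w_1$ and $w_2\le w_1$, so (3) gives

$$\sum_i\eta_i=Y_q\le\frac1{w_1}\le\Phi .\tag{11}$$

## S3. Arbitrary societies: proof of Theorem 1(a)

We observe the walk over $t$ steps. The time $t$ will be large enough that $N_e/t$ is negligible, yet small enough that the walk rarely changes society. Denote the societies by $G_1,\dots,G_q$ and put

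$$J_{jl}=\frac1t\,\mathbb E\big[\tau(X_0,X_t);\,X_0\in G_j,\ X_t\in G_l\big],\qquad T_l=\sum_{j<l}J_{jl}.$$

By reversibility, $J_{jl}=J_{lj}$.

**Unions of societies.** Let $B$ be a union of societies, and apply (6) to

$$\varphi_B=\frac1t\sum_{n<t}P^n\mathbf 1_B .$$

Then $\pi(\varphi_B)=\pi(B)$ and $P\varphi_B-\varphi_B=(P^t\mathbf 1_B-\mathbf 1_B)/t$. The function $F(x)=\sum_y\pi_y\varphi_B(y)\tau_{xy}$ satisfies $|F(x)-F(x')|\le\pi(B)\tau_{xx'}$. By reversibility,

$$\begin{aligned}\mu(\varphi_B^2)-\pi(B)^2&=\frac1t\,\mathbb E\big[F(X_t)-F(X_0);\,X_0\in B,\ X_t\notin B\big]\\&\le\pi(B)\sum_{G_j\subset B,\ G_l\not\subset B}J_{jl}.\end{aligned}\tag{12}$$

**The chance of changing society.** Let $e(x)$ be the probability that a walk from $x$ uses an inter-society link within $t$ steps. Then $\pi(e^2)\le\pi(e)\le2Kt/W$. We need a bound under $\mu$, which can be very different from $\pi$.

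Conditioning on the first step gives $e(x)\le K/k_x+Pe(x)$. Since $\sum_yP(x,y)^2/\pi_y=p_x/\pi_x$, Cauchy–Schwarz gives

$$Pe(x)\le\sqrt{p_x/\pi_x}\,\sqrt{2Kt/W}.$$

Now $\sum_x\mu_x\,p_x/\pi_x=S$, so a second application gives

$$\mu(e)\le\zeta:=\frac{KN_e}{W}+\sqrt{\frac{2KtS}{W}} .$$

**Merging the largest societies.** Fix $i\ge2$ and consider the blocks

$$G_1\cup\dots\cup G_{i-1},\quad G_i,\quad\dots,\quad G_q .$$

If $x$ lies in block $B$, then $\varphi_B(x)\ge1-e(x)$. Hence $\sum_B\mu(\varphi_B^2)\ge1-2\zeta$.

Now sum (12) over these blocks. A term $J_{jl}$ with $j<l$ appears only if $l\ge i$. Its coefficient is $w_l+A_{i-1}$ if $j<i$, and $w_l+w_j\le w_l+A_{i-1}$ otherwise. By (10), we obtain $\Delta_i\ge-2\zeta$. Equations (8), (9) and (11) then give

$$S+\frac{N_e}{t}\ \ge\ \sum_x\pi_x\tau_x\bar p_x\ \ge\ 1+2\sum_lT_l\ \ge\ (1-4\zeta)\,\Phi .\tag{13}$$

**The choice of $t$.** Let $\varepsilon=(K^2S/W)^{1/6}$. The claim is trivial unless $\varepsilon<1/10$. Take $t=\lceil K/\varepsilon^4\rceil\le2K/\varepsilon^4$. By Lemma 1,

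$$N_e/t\le\sqrt3\,\varepsilon S,\qquad \zeta\le\sqrt3\,\varepsilon^3+2\varepsilon .$$

Thus $(1+\sqrt3\,\varepsilon)S\ge(1-8.1\varepsilon)\Phi$, which implies $S\ge(1-10\varepsilon)\Phi$.

For a sparsely conjoined sequence, $\varepsilon\to0$ along every subsequence on which $S$ is bounded. This proves the statement about $\liminf S$. $\square$

## S4. Cliques: proof of Theorem 1(b)

Two walkers in a weakly attached clique meet long before either leaves. This separation of time scales is familiar from low-migration limits in population genetics [9]. We need the following form of it. Write $\tilde O$ for a bound that holds up to a fixed power of $\log W$, and put $S_C=\sum_{x\in C}\pi_x\tau_xp_x$.

**Lemma 2.** *Let $C$ be a clique of size $m\ge2$ with $\kappa\ge1$ outgoing links. Then*

$$\tau_{uv}\le m+\frac{2\kappa M}{m-1}\qquad(u,v\in C).$$

*If $W\to\infty$ while $\kappa$, $\sqrt W/m$ and $M/W$ are $\tilde O(1)$, then both $S_C$ and $\mu(C)/\pi(C)$ equal*

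$$\pi(C)+\frac1W\sum_{(u,z)\in\partial C}\tau_{uz}+o(1).$$

*Proof.* Let $u\in C$ have $\kappa_u$ outgoing links, and put $\beta_u=\kappa_uM/(m-1)$. Let $\alpha\ge0$ be the least number such that $\tau_{uv}\le\alpha+\beta_u+\beta_v$ for all distinct $u,v\in C$. For such $u,v$, the bound $P(u,z)\le1/(m-1)$ gives

$$\sum_zP(u,z)\tau_{zv}\le\frac{m-2}{m-1}\,\alpha+\frac{\kappa M}{(m-1)^2}+\beta_u+\beta_v .$$

Inserting this into (4) gives $\alpha\le m-1+\kappa M/(m-1)$, and the first claim follows.

Under the further assumptions, $\tau_{uv}$ and $\tau_u$ are $\tilde O(\sqrt W)$ throughout $C$. Equation (7) and the triangle inequality give the formula for $\mu(C)/\pi(C)$, which is therefore $\tilde O(1)$. Finally,

$$S_C=\frac1W\sum_{u\in C}\tau_u\,k_up_u,\qquad \frac{\mu(C)}{\pi(C)}=\frac1W\sum_{u\in C}\tau_u\,\frac{k_u^2}{W\pi(C)} .$$

Here $k_up_u=1+O(\kappa/m)+O(\kappa_u)$ and $k_u^2/(W\pi(C))=1+O(\kappa/m)$. So the two sums differ by $o(1)$. $\square$

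**The star of cliques.** Let $n\to\infty$ and $\lambda=\lceil\log n\rceil$. Take cliques $C_l$ of sizes $\lceil n\sqrt{w_l}\rceil$. For $l\ge2$, join $C_l$ to $C_1$ by $K_l=\lambda^{12+q-l}$ links, all with distinct endpoints. Then $W\sim n^2$ and the shares tend to $w$. By (5), $M=O(W)$, so Lemma 2 applies.

Now let $T_l$ be the sum of $\tau_{uz}/W$ over the links between $C_1$ and $C_l$. Lemma 2 gives

$$S=1+2\sum_{l\ge2}T_l+o(1),\qquad \mu(C_l)=w_l^2+w_lT_l+o(1)\quad(l\ge2).$$

Here each $T_l$ is bounded, because $\mu(C_l)\le1$. Meeting times between $C_1$ and $C_l$ are therefore $O(W/K_l)$.

Fix $i\ge2$ and let $B=C_1\cup\dots\cup C_{i-1}$. The set $\partial B$ has $O(K_i)$ links, and meeting times within $B$ are $o(W/K_i)$. Hence (7) gives

$$\mu(B)=A_{i-1}^2+A_{i-1}\sum_{l\ge i}T_l+o(1).$$

Since $\mu(B)+\sum_{l\ge i}\mu(C_l)=1$, Eq. (10) shows that $\Delta_i=o(1)$. By (9), $S\to\Phi(w)$. $\square$

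## S5. Brokers: proof of Theorem 2

**The constant $\Lambda$.** Let $g_1,g_2$ be the gates. Give each link of the broker network unit resistance, and let $R$ be the effective resistance between the gates. Let $V$ be harmonic at the brokers, with $V(g_1)=0$ and $V(g_2)=R$.

Define a symmetric function $\omega$ on pairs of nodes of the broker network by

$$\omega_{xx}=0,\qquad\omega_{g_1y}=V(y),\qquad\omega_{g_2y}=R-V(y),$$

and, for distinct brokers $x,y$,

$$\omega_{xy}=\tfrac12\sum_zP(x,z)\omega_{zy}+\tfrac12\sum_zP(y,z)\omega_{xz}.$$

This Dirichlet problem has a unique solution, which is nonnegative. Set

$$\Lambda=1+\sum_{\text{brokers }x}\Big(\sum_{\text{brokers }y\sim x}\frac1{k_y}\Big)\sum_zP(x,z)\,\omega_{xz}.\tag{14}$$

For a direct link the sum is empty. On a chain of $L\ge1$ brokers, $\omega$ is the graph distance, and (14) gives $\Lambda=L$.

**Meeting times of brokers.** Let $W_1,W_2$ be the degree sums of the societies, and put $W_*=2W_1W_2/(W_1+W_2)$. Choose $f$ with

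$$f-Pf=\mathbf 1_{G_1}/W_1-\mathbf 1_{G_2}/W_2 .$$

This is the potential of a unit current from $G_1$ to $G_2$. The current must pass through both gates, so $f=f(g_1)-V$ on the broker network.

The difference between the values of $f$ at two walkers has drift at most $1/W_*$ per step in absolute value, and it vanishes when they meet. Optional stopping gives, on the broker network,

$$\tau_{xy}\ge W_*\,|V(x)-V(y)| .\tag{15}$$

Thus $\tau_{xy}\ge W_*\omega_{xy}$ when $x=y$ or when one of the nodes is a gate. By (4), $\tau$ is superharmonic on the remaining pairs. The maximum principle gives $\tau\ge W_*\omega$ throughout.

**Return probabilities of brokers.** For a broker $x$, the function $U(y)=\sum_{n<t}P^n(x,y)/k_y$ is the potential of a unit current from $x$ to the distribution $P^t(x,\cdot)$. It therefore changes by at most 1 along each link. Summing over the $m$ nodes nearest to $x$ gives

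$$t=\sum_yk_yU(y)\ge m\,(U(x)-m).$$

Hence $\bar p_x\le k_x(1/m+m/t)$. In particular, $\bar p_x\to0$ when $t$ and $W$ tend to infinity.

**The lower bound.** Passing to a subsequence, we may assume that $S$ is bounded. Apply Section S3 with the brokers counted as members of the first society. Then $t\to\infty$, $N_e/t\to0$ and $\zeta\to0$. Write

$$S+\frac{N_e}t=\sum_x\pi_x\tau_x\bar p_x+\sum_x\pi_x\tau_x\Big(p_x+\frac1t-\bar p_x\Big).$$

By (13), the first sum is at least $1+4w_1w_2-o(1)$. Every term of the second sum is nonnegative, so we may keep only the brokers. For them, $\tau_x\ge W_*\sum_zP(x,z)\omega_{xz}$ and $\bar p_x\to0$. Since $W_*/W\to2w_1w_2$, they contribute at least $2w_1w_2(\Lambda-1)-o(1)$. This proves the bound.

**Equality for cliques.** By (5), $M=O(W)$. Pass to any subsequence along which $\tau_{xy}/W\to\theta_{xy}$ on the broker network. By Lemma 2, meeting times within a clique are $o(W)$.

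Apply (4) to a broker and a non-gate member of the clique containing $g_i$. In the limit, this shows that $y\mapsto\theta_{g_iy}$ is harmonic at the brokers. Applying (4) also to pairs of distinct brokers gives $\theta=\gamma\omega$, where $\gamma=\theta_{g_1g_2}/R$.

The sum of $\omega$ over the links leaving either clique is the total current, which is 1. By Lemma 2, clique $i$ contributes $w_i+\gamma$ to $S$ and $w_i(w_i+\gamma)$ to $\mu$ in the limit. The brokers contribute $\gamma(\Lambda-1)$ to $S$ and nothing to $\mu$. Since $\mu$ has total mass 1, we get $\gamma=2w_1w_2$. Thus $S\to1+2(\Lambda+1)w_1w_2$. $\square$

## S6. Super-promoters: proof of Theorem 3

Use $n$, $\lambda$ and $C_l$ from Section S4. Society $l$ consists of $C_l$, a clique $C_l'$ of size $m=\lceil n/\lambda\rceil$, and a chain joining them. The chain is made of $\lambda^{10}$ consecutive segments, each with $s=\lceil n/\lambda^6\rceil$ links. We call the nodes between consecutive segments *junctions*. The average degree of the society is of order $n/\lambda^4$.

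**Each society in isolation.** Let $Z$ be the sum of $\tau_x$ over the interior nodes of the chain. Inequality (15) holds for chains of any length, so every chain link has meeting time at least $m(m-1)$. Hence $Z\ge(1-o(1))\,n^3\lambda^2$.

Since $\sum_xk_x^2\tau_x=W^2$, the sum of $k_x\tau_x$ over the two cliques is at most $W^2/(m-1)=O(n^3\lambda)$. Every interior chain node has $k_x=2$. It also has $k_xp_x=1$, unless it is adjacent to a gate $g$. In that case Lemma 1 gives $\tau_x\le3\tau_{xg}\le3k_g\tau_g=O(n^3\lambda)$. Therefore

$$WN_e=2Z+O(n^3\lambda),\qquad WS=Z+O(n^3\lambda),$$

and $b^*\to2$.

**The interconnection.** Join the cliques $C_l$ as in Section S4. In each society $l$, also link every junction, and $\lambda^{10}$ members of $C_l'$, to members of $C_1$. For $l=1$, use $C_2$ in place of $C_1$. Give all inter-society links distinct endpoints. Their number is $\tilde O(1)$, and the shares tend to $w$.

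**Hitting times.** Let $h(x)$ be the expected time for one walker to reach $C_1$ from $x$. Then $h(x)=\sum_yk_yU_x(y)$, where $U_x$ is the potential of a unit current from $x$ to the grounded set $C_1$. The value $U_x(y)$ is at most the effective resistance $R_y$ between $y$ and $C_1$.

Link-disjoint paths of length at most 4 give:

- $R_y=O(\lambda^{-12})$ in the large cliques;
- $R_y=O(\lambda^{-10})$ in the small cliques;
- $R_y=O(1)$ at the junctions.

On a segment not containing $x$, the potential is linear and hence $O(1)$. On a segment containing $x$, it is $O(s)$. Altogether,

$$h(x)=O\big(n^2\lambda^{-12}+m^2\lambda^{-10}+\lambda^{10}s+s^2\big)=O(n^2\lambda^{-12}).$$

**Meeting times.** Put $F(x)=\sum_y\pi_y\tau_{xy}$. By (4), $F-PF\le2$, so $F(x)\le2h(x)+\max_{C_1}F$.

Let $M'$ be the maximum of $\tau_{ux}$ over $u\in C_1$ and all $x$. Then $M\le2M'$. The first part of Lemma 2 gives

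$$\max_{C_1}F\le O(n)+(1-w_1+o(1))M'.$$

Since $\tau_{ux}\le F(u)+F(x)$, we obtain

$$M'\le O(n^2\lambda^{-12})+2(1-w_1+o(1))M'.$$

By (11), $w_1\ge1/\Phi>1/2$. It follows that $M=O(n^2\lambda^{-12})$.

**The contribution of the chains.** Number a segment $0,\dots,s$. Start the walkers at $j$ and $j+1$, and put $a=\min(j+1,s-j)$. Stop when their gap reaches $0$ or $a$, or when the sum of their positions has changed by $a$.

Until then both walkers are interior, and the gap and the sum each perform a simple random walk. The expected duration is at most $a-1$. The gap reaches $a$ with probability at most $1/a$. By optional stopping for the squared displacement, the sum changes by $a$ with probability at most $(a-1)/a^2$. Hence

$$\tau_{j,j+1}\le a+2M/a .$$

Summing over all chain links gives

$$O\big(\lambda^{10}(s^2+M\log s)\big)=O(n^2/\lambda)=o(W).$$

There are $O(\lambda^{10})$ links attaching chains and small cliques to other parts of the network. Their meeting times total $O(\lambda^{10}M)=o(W)$. So the chains contribute $o(1)$ to $S$, and by Lemma 2 so do the small cliques. Since $p_x\ge\pi_x$, both also have $\mu$-mass $o(1)$.

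The additional links change (7) and Lemma 2 for the large cliques by only $o(1)$. The calculation of Section S4 therefore applies, and $S\to\Phi(w)$. $\square$
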